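# Online Resource Allocation: The Price of Bandit Feedback under Uncertain Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online resource allocation with bandit feedback when demand varies over time and is only partly predictable. Known regret bounds for this model compare with a clairvoyant who sees future demand, and they become linear once forecasts are off by a constant fraction. We compare with the best *online* policy that receives the same advice and knows the outcome distributions, and we determine the minimax regret up to logarithmic factors. With $K$ actions, $T$ time steps and forecast errors $\epsilon_1\ge\dots\ge\epsilon_T$, it is

$$\min_{1\le n\le T}\Big\{\frac1T\sum_{t\le n}\epsilon_t+T\sqrt{K/n}\Big\}.$$

This rate lies between $\sqrt{KT}$ and $K^{1/3}T^{2/3}$. The upper bound allows arbitrarily correlated demand and a changing mix of customer segments. It also transfers regret bounds, competitive ratios and consistency–robustness trade-offs from known to unknown outcome distributions, with no multiplicative loss. For a random horizon $H$ of order $T$ and at least two resources, we show that the minimax regret is $\tilde\Theta(\sqrt{KT}+(K\operatorname{Var}H)^{1/3})$ for every distribution of $H$.

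## 1 Introduction

A seller with limited inventory faces two kinds of uncertainty. She does not know how customers respond to her actions, and she does not know how many customers will come. Experiments can remove the first kind. The second is exogenous, and forecasts can only reduce it.

Lyu and Cheung (2023) combined the two in a model of bandits with knapsacks (BwK) with time-varying demand volumes. At time $t$, the decision maker (DM) receives a prediction of the total demand, with error $\epsilon_t$. For budgets proportional to $T$, their algorithm has regret $\tilde O(\sqrt{KT}+\frac1T\sum_t\epsilon_t)$ against a clairvoyant. They also show that linear regret is unavoidable without advice, even if the outcome distributions are known.

These results leave out a common situation. Suppose that market size stays uncertain by ten percent until late in the season. The bound is then linear, and it cannot distinguish a policy that hedges well from one that hedges badly. Revenue management and competitive analysis explain how to hedge when the outcome distributions are known. The basic question is therefore: *can a DM who must learn do as well as one who already knows those distributions, and what does learning cost her?*

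The difficulty is that the right amount to save today depends on the quality of actions that should only be used later. Trying those actions today spoils the hedge. We show that this conflict has a precise price, which the advice determines.

### 1.1 Main Contributions

**Impossibility Results.** For every error profile, we prove a lower bound matching the rate in the abstract (Theorem 1). It uses one resource and two demand scenarios. Thus the usual $\sqrt T$ rate fails even when the benchmark knows no more about demand than the DM does.

**Algorithm and Analysis.** Our algorithm, Rehearse-then-Plan (RTP), attains this rate (Theorem 3). Its main ingredient is a simulation lemma. After a short exploration phase, every online policy can be imitated, in all demand scenarios at once, using only pessimistic estimates. The lemma gives both Bayesian and prior-free guarantees.

**Random Horizons.** We determine the minimax regret for each horizon distribution separately (Theorems 2 and 4). The classical $\sqrt{KT}$ rate survives exactly when the standard deviation of the horizon is at most about $K^{1/4}T^{3/4}$.

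The table shows the rates for fixed $K$, without logarithmic factors.

| Forecast error | Against a clairvoyant (Lyu and Cheung) | Against the best online policy (tight) |
|---|---|---|
| $\epsilon_t=\Theta(T)$ | $T$ | $T^{2/3}$ |
| $\epsilon_t=Tt^{-\nu}$, $0<\nu\le\frac12$ | $T^{1-\nu}$ | $T^{(2-2\nu)/(3-2\nu)}$ |
| $\epsilon_t=\epsilon$ | $\sqrt T+\epsilon$ | $\sqrt T+(T\epsilon)^{1/3}$ |

### 1.2 Literature Review

**Bandits with Knapsacks:** Badanidiyuru et al. (2018) and Agrawal and Devanur (2014) obtain near-optimal regret under stationary demand. Immorlica et al. (2022) study competitive ratios for adversarial outcomes, and Liu et al. (2022) assume limited non-stationarity. The closest work is Lyu and Cheung (2023). Huang et al. (2026) add covering constraints to that model and keep the clairvoyant benchmark. Stradi et al. (2025) and Braverman et al. (2026) restrict the benchmark to strategies that follow a given spending schedule, exactly or approximately. In our problem the right schedule depends on the unknown outcome distributions.

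**Horizon uncertainty:** Bai et al. (2023) and Aouad and Ma (2022) give fluid relaxations for random demand when the whole model is known. Section 5.2 uses a survival-weighted linear program of the type in Bai et al. Balseiro et al. (2023) give competitive ratios, with and without predictions, when each request is seen before the decision.

**Learning under non-stationary arrivals:** Cheung et al. (2022) combine learning with inventory balancing and preserve its competitive ratio up to an additive term; see also Zhang et al. (2024). Our transfer theorem applies to every online policy, including the best one for the instance. The optimal online policy is also the benchmark of Papadimitriou et al. (2021), where the obstacle is computation.

**Techniques:** Our exploration rule adds a bonus to the optimistic linear program of Agrawal and Devanur (2014). Bonuses inversely proportional to the sample count appear in reward-free exploration (Ménard et al., 2021). Pessimistic planning is standard in offline reinforcement learning (Jin et al., 2021). Theorem 1 combines the two-scenario device of Lyu and Cheung with a hidden low-consumption action, as in Badanidiyuru et al.

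### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Vector inequalities are coordinatewise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the parameters $J,b,\kappa$ defined below. A tilde hides powers of $\ell=\ln(5dT^3)$.

## 2 Model

There are $J$ customer segments and $d$ resources, each with budget $B=bT$. Segment $j$ has its own action set $\mathcal A_j$, and there are $K$ actions in total, with $3\le K\le T$. Each segment also has a null action that earns and consumes nothing. An *instance* assigns to each action $a$ a distribution on $[0,1]^{1+d}$, with mean reward $r(a)$ and mean consumptions $c_1(a),\dots,c_d(a)$.

**Dynamics.** At time $t$, the DM receives advice $\mathrm{adv}_t$ and chooses one action per segment. She then observes the volumes $q_{t,j}\in[0,1]$. Each chosen action draws an independent outcome. Multiplying it by $q_{t,j}$ gives the reward and consumption in segment $j$, which she observes. Rewards are collected before the first time $\tau$ at which a budget is exceeded.

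**On demand and advice.** Let $Q_j=\sum_tq_{t,j}$. The advice is an arbitrary message that includes a prediction $\hat Q_t\in[\kappa T,T]^J$ of $Q$. The *scenario* $\omega=(\mathrm{adv}_1,q_1,\dots,\mathrm{adv}_T,q_T)$ is fixed in advance and belongs to a known set $\mathcal S$. We take $\mathcal S$ finite to avoid measurability questions; no bound depends on its size.

For a constant $\kappa\in(0,1]$, we assume that $Q_j\ge\kappa T$ and that $q_{t,j}>0$ for $t\le\kappa T$. The setting of Lyu and Cheung corresponds to $J=1$, volumes bounded away from zero, and advice computed from past volumes.

In the *random-horizon model*, $J=1$, the advice is constant, and $q_t=\mathbf 1\{t\le H\}$. The integer $H\in[\kappa T,T]$ has a known distribution, and we write $S_t=\Pr(H\ge t)$.

**Regret.** For $y\in\mathbb R^K_+$, let $|y|_j=\sum_{a\in\mathcal A_j}y(a)$. Put $\mathcal P(Q)=\{y\ge0:|y|_j\le Q_j\ \forall j\}$. The clairvoyant benchmark is

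$$\mathrm{LP}(Q)=\max\{r\cdot y:\ y\in\mathcal P(Q),\ c_i\cdot y\le B\ \forall i\}.$$

Let $\mathrm{Rew}(\pi,\omega)$ be the expected reward of policy $\pi$ in scenario $\omega$. Call $\mathrm{LP}(Q)-\mathrm{Rew}(\pi,\omega)$ its *gap*. The *Bayesian criterion* evaluates a policy by its expected gap under a known law $\mathcal D$ on $\mathcal S$. The *worst-case criterion* evaluates it by its largest gap over $\mathcal S$.

An *informed policy* knows the instance, whereas a *learner* does not. Both see the scenario online. Under either criterion, define

$$\mathrm{Regret}_T=\mathrm{Gap}(\text{learner})-\inf_{\pi\text{ informed}}\mathrm{Gap}(\pi).$$

Small regret therefore means that the learner's loss against the clairvoyant is nearly the smallest possible *on that instance*. The minimax regret $\mathcal R^*$ is the infimum over learners of the supremum over instances.

**Fluid plans.** A *plan* $x$ chooses $x_t\in\mathcal P(\mathbf 1)$ as a function of $(\mathrm{adv}_1,q_1,\dots,\mathrm{adv}_t)$. To *play* $x_t$ is to choose each action $a$ with probability $x_t(a)$, using null actions with the remaining probability. Let $q_t\circ x_t$ multiply the coordinates of segment $j$ by $q_{t,j}$, and let $X(\omega)=\sum_tq_t\circ x_t$. The plan is *feasible* if $c_i\cdot X(\omega)\le B$ for all $i$ and $\omega$.

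**Lemma 1.** *(a) For every informed policy $\pi$, some feasible plan satisfies $r\cdot X(\omega)\ge\mathrm{Rew}(\pi,\omega)-O(1)$ for all $\omega$.*

*(b) For every feasible plan, some informed policy satisfies $\mathrm{Rew}(\pi,\omega)\ge r\cdot X(\omega)-O(\sqrt{T\ell})$ for all $\omega$.*

The proof is in Appendix A.

## 3 Impossibility Results: Regret Lower Bounds

In this section $J=1$, $\kappa\le1/2$ and $b\le\kappa/2$. An *error profile* is a sequence $T\ge\epsilon_1\ge\dots\ge\epsilon_T\ge0$. The advice is *$\epsilon$-accurate* if $\|\hat Q_t-Q\|_1\le\epsilon_t$ for all $t$ and all scenarios. Define

$$\Psi(\epsilon)=\min_{n\in[T]}\Big\{\frac1T\sum_{t\le n}\epsilon_t+T\sqrt{K/n}\Big\}.$$

**Theorem 1.** *Let $d\ge1$. For every error profile, there are two equally likely scenarios with $\epsilon$-accurate advice such that $\mathcal R^*=\Omega(\Psi(\epsilon)/\ell^{3/2})$ under both criteria.*

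In the construction, one action earns slightly more than the others and consumes more. Using it early is correct only if some other action turns out to be unusually economical. The DM cannot determine this before the early decisions have been made.

The next bound holds for each horizon distribution separately.

**Theorem 2.** *Let $d\ge2$. In the random-horizon model, for every distribution of $H$, the Bayesian minimax regret satisfies*

$$\mathcal R^*=\Omega\Big(\big(\sqrt{KT}+(K\operatorname{Var}H)^{1/3}\big)/\ell^{3/2}\Big).$$

Both theorems are proved in Appendix B.

## 4 Algorithm and Analysis

Put $\chi=\min\{\kappa/2,\,b/(2J)\}$ and $M=J\sqrt{2T\ell}$. We assume $M\le B/2$ and $\chi T\ge2$. Otherwise $T=O(\ell)$, and our upper bounds hold for every policy.

RTP explores for $n\le\chi T$ steps, which we call the *rehearsal*. These steps consume at most $B/2$ of each resource. We write $p_t\in\mathcal P(\mathbf 1)$ for the vector played at time $t$.

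### 4.1 Confidence Bounds

Let $N_t(a)$ count the uses of $a$ before time $t$, and let $v_t(a)=\min\{1,\ell/N_t(a)\}$, with value $1$ if $N_t(a)=0$. For each $\mu\in\{r,c_1,\dots,c_d\}$, let $\hat\mu_t$ be the vector of empirical means per unit of demand, with value $0$ for unused actions. Define, coordinatewise,

$$\overline\mu_t=\min\{1,(\sqrt{\hat\mu_t}+\sqrt{v_t})^2\},\qquad \underline\mu_t=(\sqrt{\hat\mu_t}-\sqrt{v_t})_+^2 .$$

The symbols $v,\underline r,\overline c_i$ without a time index refer to time $n+1$. Let $V=\sum_{t\le n}p_t\cdot v_t$.

**Lemma 2.** *In every scenario, $\mathbb EV\le2K\ell^2$. There is an event $\mathcal E$, determined by the rehearsal, with $\Pr(\mathcal E^c)\le4/(5T)$, on which the following holds. For all $t,t'\le n+1$ and $\beta>0$, we have $\underline\mu_t\le\mu\le\overline\mu_t$ and*

$$\overline\mu_{t'}\le\underline\mu_t+4\beta+\frac{4v_{\min\{t,t'\}}}{\beta},\tag{1}$$

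$$\frac{\overline\mu_{t'}}{1+\beta}\le\underline\mu_t+\frac{16v_{\min\{t,t'\}}}{\beta}.\tag{2}$$

The proof is in Appendix C.

### 4.2 Details on RTP

A *continuation* specifies $p_{n+1},\dots,p_T$ as a plan does, on the scenarios consistent with the first $n$ steps. Its total allocation, including the rehearsal, is $Y(\omega)=\sum_{t\le T}q_t\circ p_t$. It is *safe* if $\overline c_i\cdot Y(\omega)\le B-M$ for all $i$ and all consistent $\omega$. The all-null continuation is safe.

Let $\widehat{\mathrm{LP}}$ be $\mathrm{LP}$ with $(r,c_i)$ replaced by $(\underline r,\overline c_i)$, and let

$$\mathrm{err}_n(\omega)=\frac1T\sum_{t\le n}\|\hat Q_t-Q\|_1 .$$

**Algorithm 1: Rehearse-then-Plan (RTP)**

*Input:* a length $n\le\chi T$, and either a law $\mathcal D$ or a *target* consisting of functions $\phi:\mathcal S\to[0,1]$ and $g:\mathcal S\to\mathbb R$.

1. Set $\gamma=5JT/\sqrt{Kn}$. For $t=1,\dots,n$, compute
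$$y_t\in\arg\max\{(\overline r_t+\gamma v_t)\cdot y:\ y\in\mathcal P(\hat Q_t),\ \underline c_{i,t}\cdot y\le B\ \forall i\},\tag{3}$$
and play $p_t(a)=y_t(a)/\hat Q_{t,j}$ for $a\in\mathcal A_j$.
2. Given a law, choose a safe continuation maximizing $\mathbb E_{\mathcal D}[\underline r\cdot Y(\omega)\mid\text{first }n\text{ steps}]$. Given a target, choose one maximizing
$$\min_{\omega\text{ consistent}}\Big\{\underline r\cdot Y(\omega)-\phi(\omega)\widehat{\mathrm{LP}}(Q)+g(\omega)+\tfrac2\kappa\mathrm{err}_n(\omega)\Big\}.\tag{4}$$
3. Play that continuation.

Step 2 is a linear program with $K$ variables per remaining node of the scenario tree, like the fluid problem of an informed DM. The tree can be exponentially large, so our general guarantee is statistical. For a random horizon, all the programs we use have polynomial size.

### 4.3 Performance Guarantees of RTP

**Theorem 3.** *For every instance and every positive integer $n\le\chi T$, RTP satisfies the following.*

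*(a) Given any law $\mathcal D$, its Bayesian regret is $O\big(\mathbb E_{\mathcal D}[\mathrm{err}_n]+\ell^2T\sqrt{K/n}\big)$.*

*(b) Given any target $(\phi,g)$, suppose that some informed policy $\pi$ and some $\eta\in\mathbb R$ satisfy*

$$\mathrm{Rew}(\pi,\omega)\ge\phi(\omega)\mathrm{LP}(Q)-g(\omega)-\eta\quad\text{for all }\omega.$$

*Then, for all $\omega$,*

$$\mathrm{Rew}(\mathrm{RTP},\omega)\ge\phi(\omega)\mathrm{LP}(Q)-g(\omega)-\eta-O\big(\mathrm{err}_n(\omega)+\ell^2T\sqrt{K/n}\big).$$

RTP knows neither $\pi$ nor $\eta$. Taking $\phi=1$ and $g=0$ bounds the regret under the worst-case criterion. A constant $\phi$ transfers a competitive ratio. A function $\phi$ that is larger on scenarios with correct advice transfers a consistency–robustness trade-off.

**Comparison between lower and upper bounds.** Since $\Psi(\epsilon)\ge\sqrt{KT}$, truncating its minimizer at $\lfloor\chi T\rfloor$ costs only a constant factor. Also $\mathrm{err}_n\le Jn$ always. This gives the following.

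**Corollary 1.** *With $\epsilon$-accurate advice and a suitable $n$, RTP has regret $O(\ell^2\Psi(\epsilon))$ under either criterion. By Theorem 1, this is optimal up to logarithmic factors for every profile. With arbitrary advice, a suitable $n$ gives regret $O(\ell^2K^{1/3}T^{2/3})$.*

Theorem 3 also yields the clairvoyant bound $\tilde O(\sqrt{KT}+\frac1T\sum_t\|\hat Q_t-Q\|_1)$, now for a changing mix of segments. See the end of Appendix C.

### 4.4 Proof Sketch of Theorem 3

The theorem rests on the following lemma. Appendix C proves both.

**Lemma 3 (Simulation).** *There is a quantity $\Gamma\ge0$, determined by the rehearsal, with $\mathbb E\Gamma=O(\ell^2T\sqrt{K/n})$ in every scenario and the following property. On $\mathcal E$, for every feasible plan $x$, some safe continuation satisfies*

$$\underline r\cdot Y(\omega)\ge r\cdot X(\omega)-\tfrac2\kappa\mathrm{err}_n(\omega)-\Gamma$$

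*for all consistent $\omega$ simultaneously.*

We give a fraction of order $n/T$ of the season to the average rehearsal solution $\bar y$, and nearly all the rest to $x$. The plan $x$ may use poorly explored actions. Making it safe and valuing it pessimistically then costs an extra amount proportional to $v\cdot X$.

However, (3) selected each $y_t$ despite the bonus on those actions. Hence $\bar y$ beats $X$ by an amount proportional to $v\cdot X$, up to the error terms. The choice of $\gamma$ makes these two amounts cancel. Finally, a queue executes the mixture online.

## 5 Two Specific Demand Models

### 5.1 Gradually Improving Forecasts

Suppose that $\epsilon_t=Tt^{-\nu}$ with $0\le\nu\le1/2$, as in the accurate prediction condition of Lyu and Cheung. Balancing $n^{1-\nu}$ against $T\sqrt{K/n}$ gives

$$\Psi(\epsilon)=\Theta\Big(\sqrt{KT}+(KT^2)^{\frac{1-\nu}{3-2\nu}}\Big).$$

For fixed $K$ and $0<\nu<1/2$, this is polynomially smaller than both $T^{1-\nu}$ and $T^{2/3}$. At $\nu=1/4$, for example, the clairvoyant bound is $T^{3/4}$ and the price of learning is $T^{3/5}$.

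### 5.2 Random Horizon

Here no news arrives before demand stops, so a plan is a fixed schedule. This permits a cheaper rehearsal. We sample actions from the *entire* optimistic schedule, favoring the steps that are almost certain to occur.

Let $D=\sum_t\sqrt{S_t(1-S_t)}$. Put $\theta=(K/D)^{1/3}$, or $\theta=1$ if $D=0$. Define

$$w_t^0=\frac\chi2\min\Big\{1,\theta\sqrt{\frac{S_t}{1-S_t}}\Big\},\qquad n=\Big\lfloor\sum_tw^0_t\Big\rfloor+1,\qquad w_t=w^0_t+\frac{n-\sum_sw^0_s}{T},$$

where $w_t^0=\chi/2$ if $S_t=1$. Then $w_t\in(0,1]$ and $\sum_tw_t=n\le\chi T$.

Replace Step 1 of RTP as follows. At time $k\le n$, let $x^k=(x^k_t)_{t\le T}$ solve

$$\max\Big\{\sum_tS_t\,\overline r_k\cdot x_t:\ x_t\in\mathcal P(1),\ \sum_t\underline c_{i,k}\cdot x_t\le B\ \forall i\Big\},\tag{5}$$

and play $p_k=\frac1n\sum_tw_tx^k_t$.

**Theorem 4.** *For every distribution of $H$ and every instance, this algorithm has Bayesian regret*

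$$O\Big(\ell^2\big(\sqrt{KT}+(K\operatorname{Var}H)^{1/3}\big)\Big).$$

The proof is in Appendix D. This bound matches Theorem 2 up to logarithmic factors.

## 6 Conclusion

The loss against a clairvoyant has two parts. One comes from not knowing demand, and even an informed DM pays it. The other is the price of bandit feedback. We have determined this price up to logarithmic factors, for every forecast error profile and for every horizon distribution in our model. For fixed $K$ it is always sublinear, and it reaches $T^{2/3}$ when forecasts are poor.

Our results assume a known scenario set or demand law, and budgets proportional to $T$. It remains open to treat much smaller budgets, to find the rate for each horizon distribution with a single resource, and to find the rate for each demand law when advice is revised during the season.

## Appendix A. Proof for Section 2

We first record a concentration fact. Fix a scenario and play adaptively chosen vectors $p_t$, ignoring the stopping rule. Let $Y=\sum_tq_t\circ p_t$. The expected total reward is $\mathbb E[r\cdot Y]$. The consumption of resource $i$ minus $c_i\cdot Y$ is a sum of martingale differences bounded by $J$. Azuma's inequality gives

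$$\Pr(\text{consumption of some resource }i\text{ exceeds }c_i\cdot Y+M)\le de^{-\ell}\le\frac1{5T}.\tag{6}$$

**Proof of Lemma 1.** (a) For fixed $\omega$, let $x_t(a)$ be the probability that $\tau\ge t$ and $\pi$ uses $a$ at time $t$. This depends only on the part of $\omega$ already revealed, so $x$ is a plan. Consumption through time $\min\{\tau,T\}$ is at most $B+J$. Hence

$$\mathrm{Rew}(\pi,\omega)\le r\cdot X(\omega),\qquad c_i\cdot X(\omega)\le B+J.\tag{7}$$

Scaling $x$ by $B/(B+J)$ makes it feasible and loses at most $J^2/b$.

(b) Play $(1-M/B)_+x_t$. By (6), a budget is exceeded with probability at most $1/T$. The loss is at most $JTM/B+J$. ∎

## Appendix B. Proofs for Section 3

We use two standard facts.

- With $K$ Bernoulli actions and $m$ steps, the minimax expected regret against the best mean is $\Omega(\min\{m,\sqrt{Km}\})$ (Auer et al., 2002).
- Suppose that two instances differ in one action. The KL divergence between the observed histories is that action's expected number of uses in the first instance, times the divergence per use.

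Both demand models below have $q_t=1$ for all $t\le\kappa T$ with probability at least $1/2$. On instances with zero consumption, all gaps are nonnegative and an informed policy has gap zero. The first fact therefore gives

$$\mathcal R^*=\Omega(\sqrt{KT}).\tag{8}$$

### B.1 Proof for Theorem 1

Let

$$\Lambda=\max_{1\le m\le T/2}\min\{m\epsilon_m/T,\ T\sqrt{K/m}\}.$$

Take the largest integer $n\le T/2$ with $T\sqrt{K/n}>\Lambda$. It exists because $\Lambda\le T/2$. For $t\le n$, the definition of $\Lambda$ forces $\epsilon_t/T\le\Lambda/t$. Moreover, either $n=\lfloor T/2\rfloor$ or $T\sqrt{K/n}\le\sqrt2\Lambda$. Thus $\Psi(\epsilon)=O(\ell\Lambda+\sqrt{KT})$.

By (8), it suffices to assume $\Lambda>0$ and prove

$$\mathcal R^*\ge\Lambda/512-O(\sqrt{T\ell}),\tag{9}$$

since (8) and (9) together give $\Lambda=O(\sqrt\ell\,\mathcal R^*)$.

Let $m$ attain $\Lambda$. Put $\Delta=\Lambda/(16m)$ and $\delta=m\Delta/(T-m)$. Then

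$$\delta\le\Delta\le\frac{\epsilon_m}{16T}\le\frac1{16},\qquad \delta\le\frac18\sqrt{K/m}.$$

**Scenarios.** In the *high* scenario, $q_t=1$ throughout. In the *low* scenario, $q_t=1$ for $t<m$ and $q_t=1-4\Delta$ for $t\ge m$. The low total $Q^-$ lies in $[(1-4\Delta)T,(1-2\Delta)T]$.

Set $\hat Q_t=T$ for $t\le m$ and $\hat Q_t=Q$ afterwards. This advice is $\epsilon$-accurate and depends only on past volumes. The first $m$ actions have the same law in both scenarios.

**Instances.** Measure the resource in units of $2b$, so that the budget is $T/2$. It cannot be exceeded in the first $m$ steps. Any further resources are unused.

Action $e$ has deterministic reward $\frac12+\frac\Delta4$ and consumption $\frac12+\Delta$. The other $K-1$ actions have reward $\frac12$. In instance $0$, their consumption is Bernoulli$(\frac12)$. In instance $k\in[K-1]$, action $k$ instead has consumption Bernoulli$(\frac12-\delta)$.

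Since $(\frac12+\Delta)Q^-\le T/2$, every instance has $\mathrm{LP}(Q^-)=(\frac12+\frac\Delta4)Q^-$. In instance $0$, mean reward never exceeds mean consumption, so $\mathrm{LP}(T)=T/2$.

In instance $k$, $\mathrm{LP}(T)$ is attained by $m$ uses of $e$ and $T-m$ uses of $k$. Indeed, this allocation exhausts both time and budget, and both actions maximize $r-\lambda c$ at $\lambda=\Delta/(4(\Delta+\delta))$.

**Informed plans.** In instance $0$, avoid $e$ for $m$ steps, and afterwards use it only in the low scenario. This plan has gap $0$ in the high scenario and at most $m\Delta/4$ in the low one.

In instance $k$, use $e$ for $m$ steps. Then use $k$ in the high scenario and $e$ in the low one. Both gaps are $0$. By Lemma 1(b), informed policies achieve these gaps up to $O(\sqrt{T\ell})$.

**The learner.** Let $N_k$ be its expected number of uses of $e$ in the first $m$ steps of instance $k$, for $k\ge0$.

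In the low scenario, each unit of demand not served by $e$ loses at least $\Delta/4$. The gap there is at least $\frac\Delta4(m-N_k)-O(1)$. In the high scenario, (7) shows that the gap is at least $-O(1)$. In instance $0$ it is at least $\frac34\Delta N_0-O(1)$, because $e$ earns $\frac34\Delta$ less than it consumes.

In instance $0$, some action $k$ is used at most $2m/K$ times in expectation during the first $m$ steps. Each use contributes divergence $-\frac12\ln(1-4\delta^2)\le4\delta^2$ between instances $0$ and $k$. The total is at most $1/8$. Pinsker's inequality gives $N_k\le N_0+m/4$.

Up to $O(\sqrt{T\ell})$, there are now two cases.

- If $N_0>m/2$, consider instance $0$. The Bayesian regret is at least $\Delta N_0/4\ge\Delta m/8$. The worst-case regret is at least $\frac38\Delta m-\frac14\Delta m=\Delta m/8$.
- If $N_0\le m/2$, then $N_k\le3m/4$. In instance $k$, the low-scenario gap is at least $\Delta m/16$. Both regrets are at least $\Delta m/32$.

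Since $\Delta m=\Lambda/16$, this proves (9). ∎

### B.2 A Variance Estimate

Let $h=\max\{t:S_t\ge1/2\}$, and define

$$\Sigma=\max\{(z'-z)^2(1-S_{z+1})S_{z'}:\ 0\le z\le h,\ z<z'\le T\}.$$

Recall that $D=\sum_t\sqrt{S_t(1-S_t)}$.

**Lemma 4.** $\Sigma\le\operatorname{Var}H\le D^2\le8\ell^2\Sigma$.

*Proof.* Writing $H=\sum_t\mathbf 1\{H\ge t\}$ gives

$$\operatorname{Var}H=\sum_{s,t}(1-S_{\min\{s,t\}})S_{\max\{s,t\}}.$$

Keeping only the terms with $s,t\in(z,z']$ proves the first inequality. The second is the triangle inequality for standard deviations.

For $t\le h$, the pair $(t-1,h)$ gives $\sqrt{1-S_t}\le\sqrt{2\Sigma}/(h-t+1)$. For $t>h$, the pair $(h,t)$ gives $\sqrt{S_t}\le\sqrt{2\Sigma}/(t-h)$. Summing yields $D\le2\sqrt{2\Sigma}(1+\ln T)$. ∎

### B.3 Proof for Theorem 2

Put $\Lambda=(K\Sigma)^{1/3}$. By (8) and Lemma 4, it suffices to assume $\Lambda\ge\sqrt{KT}$ and prove $\mathcal R^*\ge\Omega(\Lambda)-O(\sqrt{T\ell})$. The assumption gives $\Lambda=K\Sigma/\Lambda^2\le\Sigma/T$.

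Let $(z,z')$ attain $\Sigma$, and set

$$L=z'-z,\qquad s=\max\{\tfrac12,S_{z+1}\},\qquad s'=S_{z'},\qquad m=\lceil\kappa T\rceil.$$

Since $S_{z+1}<1=S_m$, we have $m\le z$. Also $S_z\ge s\ge S_{z+1}\ge s'$ and $\Sigma\le2L^2(1-s)s'$. Define

$$\delta=\frac{\kappa\Lambda}{64L}\le\frac{\kappa(1-s)s'}{32},\qquad\Delta=\frac{L\delta}{2z}\le\frac{1-s}{64}.$$

**Instances.** There are two *early* actions $e_1,e_2$, with rewards $r_1=1-\Delta$ and $r_2=1$. There are $K-2$ *late* actions, with reward $\frac12$. For $u\in\{1,2\}$, put

$$f=s'/2,\qquad f_u=s(r_u-\tfrac12)+f,\qquad\lambda_u=(zf_u+Lf)/B.$$

Then $\frac15\le f_u\le1$ and $2f_u\le\lambda_u\le1/b$. The mean consumptions in instance $0$ are as follows, and all lie in $[0,1]$.

| Action | Resource 1 | Resource 2 |
|---|---|---|
| $e_1$ | $f_1/\lambda_1$ | $f_2/\lambda_2$ |
| $e_2$ | $(f_1+2\Delta)/\lambda_1$ | $f_2/\lambda_2$ |
| late | $f/\lambda_1$ | $f/\lambda_2$ |

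In instance $k\in[K-2]$, late action $k$ instead has mean consumption $(f-\delta)/\lambda_1$ of resource 1. Late actions consume a Bernoulli amount of resource 1. All other outcomes are deterministic.

**Optimal plans.** Take $u=1$ in instance $0$ and $u=2$ in instance $k\ge1$. Consider the plan that uses $e_u$ for $z$ steps, then a late action for $L$ steps, then the null action. In instance $k$, its late action is $k$. Since $2z\Delta=L\delta$, the plan uses exactly $B$ of both resources.

Give action $a$ at time $t$ the *score* $S_tr(a)-\lambda_uc_u(a)$.

- The null action scores $0$, and each late action scores $(S_t-s')/2$.
- Action $e_u$ scores $(S_t-s)(r_u-\frac12)$ more than a late action.
- The other early action never scores more than $e_u$. It scores exactly $\Delta$ less when $S_t=1$.

Hence the plan maximizes the score at every time. For $t\le m$, a late or null action falls short of the maximum by at least $(1-s)/4\ge\Delta$.

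Let the learner's *deficit* be its expected total shortfall in score during the first $m$ steps, counting steps after $\tau$ as null. Apply (7), using the budget inequality in the scenario with the largest $H$. It shows that the learner's expected reward is at most the plan's value, plus $\lambda_u$, minus the deficit. By Lemma 1(b), its regret is at least the deficit minus $O(\sqrt{T\ell})$.

**Information.** Suppose that the deficit is below $\Delta m/4$ in every instance. Among the first $m$ steps, $e_2$ is then used fewer than $m/4$ times in expectation in instance $0$, and more than $3m/4$ times in each instance $k$. By Pinsker's inequality, the divergence between instances $0$ and $k$ over these steps exceeds $1/2$.

In instance $0$, the expected number of late actions in these steps is at most $\Delta m/(1-s)\le L\delta/(2(1-s))$. Some $k$ accounts for at most a $3/K$ fraction of them.

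The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. Since $\delta\le f/2$ and $f/\lambda_1\le1/2$, each use of $k$ contributes at most $4\delta^2/(\lambda_1f)\le20\delta^2/s'$. The total divergence is therefore at most

$$\frac{30L\delta^3}{K(1-s)s'}=\frac{30\kappa^3\Sigma}{64^3L^2(1-s)s'}\le\frac{60}{64^3}<\frac12 .$$

This is a contradiction. So some instance has deficit at least $\Delta m/4\ge\kappa L\delta/8=\kappa^2\Lambda/512$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof for Lemma 2

The expectation of $V$ is the expected sum of $v_t(a)$ over the actions used in the rehearsal. Each action contributes at most $1+\ell(1+\ln T)\le2\ell^2$.

For $N$ independent samples in $[0,1]$ with mean $\mu$, the tail probability of the empirical mean beyond $x$ is at most $e^{-N\mathrm{kl}(x,\mu)}$ on either side of $\mu$ (Hoeffding, 1963, Theorem 1). Since $\mathrm{kl}(x,\mu)\ge(\sqrt x-\sqrt\mu)^2$,

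$$\Pr\big(|\sqrt{\hat\mu}-\sqrt\mu|>\sqrt{\ell/N}\big)\le2e^{-\ell}.$$

Let $\mathcal E$ be the event that $|\sqrt{\hat\mu_t}-\sqrt\mu|\le\sqrt{v_t}$ for every mean and every $t\le n+1$. A union bound gives $\Pr(\mathcal E^c)\le2K(d+1)Te^{-\ell}\le4/(5T)$.

On $\mathcal E$ the confidence bounds are valid. Put $v'=v_{\min\{t,t'\}}$. Since $v_t$ is nonincreasing in $t$,

$$\sqrt{\overline\mu_{t'}}\le\sqrt{\underline\mu_t}+4\sqrt{v'}.$$

Both square roots lie in $[0,1]$. Thus $\overline\mu_{t'}-\underline\mu_t\le8\sqrt{v'}\le4\beta+4v'/\beta$, which is (1). Inequality (2) follows from $(x+y)^2/(1+\beta)\le x^2+y^2/\beta$. ∎

### C.2 Proof for Lemma 3

Set

$$\rho=\sqrt{K/n},\qquad\alpha=\frac n{\kappa T}\le\frac12,\qquad\bar y=\frac1n\sum_{t\le n}y_t,\qquad\Xi=JT\rho+\frac{TV}{n\rho}.$$

Lemma 2 gives $\mathbb E\Xi\le(J+2\ell^2)T\rho$. Also $1/\rho\le T\rho$ and $M=O(T\rho\ell)$. We take $\Gamma=C(\Xi+T\rho\ell)$ for a sufficiently large constant $C$. Below, $\omega$ is any consistent scenario and $X=X(\omega)$.

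**Step 1: the rehearsal solutions.** Multiply the coordinates of $X$ in segment $j$ by $\min\{1,\hat Q_{t,j}/Q_j\}\ge\kappa$. The resulting vector is feasible in (3), and it has lost volume at most $\|\hat Q_t-Q\|_1$. Since $\overline r_t\ge r$ and $v_t\ge v$,

$$(\overline r_t+\gamma v_t)\cdot y_t\ge r\cdot X-\|\hat Q_t-Q\|_1+\gamma\kappa\,v\cdot X.\tag{10}$$

We have $\|y_t\|_1\le JT$ and $y_t\le Tp_t$. In particular, $\frac1n\sum_tv_t\cdot y_t\le TV/n\le\rho\,\Xi$. Applying (1) with $\beta=\rho$ gives

$$\frac1n\sum_{t\le n}\overline r_t\cdot y_t\le\underline r\cdot\bar y+4\Xi,\qquad\overline c_i\cdot\bar y\le B+4\Xi.\tag{11}$$

Average (10) over $t$, multiply by $\alpha$, and use (11) and $\alpha\gamma\kappa=5J/\rho$. This yields

$$\alpha\,\underline r\cdot\bar y\ge\alpha\,r\cdot X+\frac{5J}\rho v\cdot X-\frac{\mathrm{err}_n}\kappa-O(\Xi).\tag{12}$$

**Step 2: thinning the plan.** Let $W_t=\sum_{s\le t}v\cdot(q_s\circ x_s)$, and define

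$$\beta_t=\frac{2J+W_{t-1}}{T\rho},\qquad\tilde x_t=\frac{x_t}{1+\beta_t},\qquad\tilde X=\sum_tq_t\circ\tilde x_t.$$

The increments of $W$ are at most $J$, so $\beta_t\ge(J+W_t)/(T\rho)$. By (2) and the feasibility of $x$,

$$\overline c_i\cdot\tilde X\le B+16T\rho\sum_t\frac{W_t-W_{t-1}}{J+W_t}\le B+16T\rho\ln(1+T)\le B+16T\rho\ell.\tag{13}$$

Thinning removes volume at most $JT\beta_T\le J(2J+v\cdot X)/\rho$. Inequality (1) gives $\underline r\cdot X\ge r\cdot X-4JT\rho-4v\cdot X/\rho$. Hence

$$\underline r\cdot\tilde X\ge r\cdot X-\frac{5J}\rho v\cdot X-6J^2T\rho.\tag{14}$$

**Step 3: mixing.** Let $\zeta=(4\Xi+16T\rho\ell+M)/B$, which is known at time $n$. If $\zeta>1/2$, then $\Gamma\ge JT$ for large $C$, and the all-null continuation proves the lemma.

Otherwise put $\sigma=1-\alpha-\zeta\ge0$ and $Z=\alpha\bar y+\sigma\tilde X$. Combine (11) with (13), and (12) with (14). The terms in $v\cdot X$ have a nonnegative sum, so

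$$\overline c_i\cdot Z\le B-M,\qquad\underline r\cdot Z\ge(1-\zeta)\,r\cdot X-\frac{\mathrm{err}_n}\kappa-O(\Xi).\tag{15}$$

**Step 4: executing the mixture online.** Define the backlog after the rehearsal by

$$U_n=\alpha\bar y-\sum_{t\le n}q_t\circ p_t+\sigma\sum_{t\le n}q_t\circ\tilde x_t.$$

In segment $j$, its first two terms equal $\sum_{t\le n}(\alpha/n-q_{t,j}/\hat Q_{t,j})y_t$. The coefficients are nonnegative because $\alpha/n=1/(\kappa T)$. Hence $U_n\ge0$. Using $|y_t|_j\le\hat Q_{t,j}$ and $\sigma\le1-\alpha$, we also get

$$|U_n|_j\le\frac\alpha n\sum_{t\le n}\hat Q_{t,j}-\alpha\sum_{t\le n}q_{t,j}.$$

For $t>n$ and $a\in\mathcal A_j$, set

$$p_t(a)=\frac{U_{t-1}(a)}{\max\{1,|U_{t-1}|_j\}},\qquad U_t=U_{t-1}-q_t\circ p_t+\sigma\,q_t\circ\tilde x_t.$$

Each $p_t$ depends only on the past, so this is a continuation. We have $U_t\ge0$ and $Y=Z-U_T\le Z$. By (15), the continuation is safe.

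If $|U_{t-1}|_j\ge1$, then $|U_t|_j\le|U_{t-1}|_j-\alpha q_{t,j}$. Otherwise $|U_t|_j\le(1-q_{t,j})|U_{t-1}|_j+q_{t,j}\le1$. By induction,

$$|U_T|_j\le\max\Big\{1,\ \frac\alpha n\sum_{t\le n}(\hat Q_{t,j}-Q_j)\Big\}.$$

Thus $\underline r\cdot Y\ge\underline r\cdot Z-J-\mathrm{err}_n/\kappa$. Together with (15) and $\zeta\,r\cdot X=O(\Xi+T\rho\ell)$, this proves the lemma. ∎

### C.3 Proof for Theorem 3

On $\mathcal E$, a safe continuation has $c_i\cdot Y\le B-M$. By (6) and Lemma 2, a budget is exceeded with probability at most $1/T$. Therefore, in every scenario,

$$\mathrm{Rew}(\mathrm{RTP},\omega)\ge\mathbb E[\mathbf 1_{\mathcal E}\,\underline r\cdot Y]-J.\tag{16}$$

Let $x$ be the feasible plan that Lemma 1(a) associates with an informed policy $\pi$.

**(a)** Given the first $n$ steps of the scenario, the rehearsal outcomes are independent of the rest of it. On $\mathcal E$, the continuation chosen by RTP thus has conditional expected value $\underline r\cdot Y$ at least that of the continuation in Lemma 3.

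Take expectations and apply (16). The event $\mathcal E^c$ costs at most $J$. Since $\pi$ was arbitrary, (a) follows.

**(b)** Work on $\mathcal E$. We claim that, for every consistent scenario,

$$\mathrm{LP}(Q)-\tfrac2\kappa\mathrm{err}_n-\Gamma\le\widehat{\mathrm{LP}}(Q)\le\mathrm{LP}(Q).\tag{17}$$

The right inequality holds because $\underline r\le r$ and $\overline c_i\ge c_i$. For the left one, note that the rehearsal does not depend on $\mathcal S$. Apply Lemma 3 with $\mathcal S=\{\omega\}$ to the constant plan $x_t(a)=y^*(a)/Q_j$, where $y^*$ attains $\mathrm{LP}(Q)$. The resulting $Y(\omega)$ is feasible for $\widehat{\mathrm{LP}}(Q)$, which proves the claim.

Now apply Lemma 3 to the plan obtained from $\pi$. By the hypothesis on $\pi$ and the right inequality in (17), the optimal value of (4) is at least $-\eta-\Gamma-O(1)$. By the left inequality, the chosen continuation satisfies

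$$\underline r\cdot Y(\omega)\ge\phi(\omega)\mathrm{LP}(Q)-g(\omega)-\eta-\tfrac4\kappa\mathrm{err}_n(\omega)-2\Gamma-O(1).$$

Apply (16). The event $\mathcal E^c$ again costs at most $J$, because $\phi\,\mathrm{LP}-g-\eta\le\mathrm{Rew}(\pi,\omega)\le JT$. ∎

**The clairvoyant bound.** Take $n=\lfloor\chi T\rfloor$. An informed DM can let $y_t$ attain $\mathrm{LP}(\hat Q_t)$, play $p_t(a)=y_t(a)/\hat Q_{t,j}$ for $t\le n$, and then run the queue of Step 4 with $\alpha=1$ and $\sigma=0$. This plan is feasible, and its gap is at most $2(T/n)\mathrm{err}_n+J$. Lemma 1(b) and Theorem 3(b), with $\phi=1$ and $g=2(T/n)\mathrm{err}_n$, give the bound stated after Corollary 1.

## Appendix D. Proof for Theorem 4

Lemma 2 and (16) hold for any rehearsal rule. It therefore suffices to exhibit a good safe continuation on $\mathcal E$. Let $\mathrm{OPT}_{\rm on}$ be the supremum of the expected rewards of informed policies. Define

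$$F=\sum_tw_t(1-S_t),\qquad G=\sum_t\frac{S_t}{w_t},\qquad\xi=\ell\sqrt{K/G},\qquad\beta_t=\frac\xi{w_t},$$

and put $\Xi=4\xi G+20V/\xi$. Then $G\ge\kappa T\ge n$ and $\mathbb E\Xi=O(\ell\sqrt{KG})$. Let $\bar x_t=\frac1n\sum_kx^k_t$. The sampling rule gives

$$\sum_{k\le n}p_k=\sum_tw_t\bar x_t,\qquad\frac1n\sum_{k\le n}\sum_t\frac{v_k\cdot x^k_t}{\beta_t}=\frac V\xi.\tag{18}$$

**Value of the average schedule.** By Lemma 1(a), some schedule is feasible under the true means and has value at least $\mathrm{OPT}_{\rm on}-O(1)$. Here steps with $S_t=0$ are set to null. By optimism, each program (5) has at least this value. Applying (1) with $\beta=\beta_t$, and then (18), gives

$$\sum_tS_t\,\underline r\cdot\bar x_t\ge\mathrm{OPT}_{\rm on}-\Xi-O(1).\tag{19}$$

**The continuation.** By (18), the rehearsal has already executed a fraction $w_t$ of step $t$ of $\bar x$. We execute the rest in order. Partition $(n,T]$ into consecutive intervals $I_1,\dots,I_T$ of lengths $1-w_t$. Put

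$$\tilde x_t=\frac{\bar x_t}{1+\beta_t},\qquad\zeta=\min\Big\{1,\frac{2(\Xi+M)}B\Big\}.$$

At time $s>n$, play

$$p_s=(1-\zeta)\sum_t\big|I_t\cap(s-1,s]\big|\,\tilde x_t .$$

**Safety.** Inequality (1) with $\beta=\xi$ gives

$$\overline c_i\cdot\sum_{k\le n}p_k\le\frac1n\sum_{k,t}w_t\,\underline c_{i,k}\cdot x^k_t+4\xi n+\frac{4V}\xi.$$

Inequality (2) with $\beta=\beta_t$, together with (18), gives

$$\overline c_i\cdot\sum_t(1-w_t)\tilde x_t\le\frac1n\sum_{k,t}(1-w_t)\,\underline c_{i,k}\cdot x^k_t+\frac{16V}\xi.$$

By the constraints of (5), the two left sides sum to at most $B+\Xi$. The first alone is at most $B/2$. Hence, for every $H$,

$$\overline c_i\cdot Y\le(1-\zeta)(B+\Xi)+\zeta B/2\le B-M.$$

**Reward.** Let $\tilde S_t=\sum_sS_s|I_t\cap(s-1,s]|$. The left endpoint of $I_t$ is $n+\sum_{u<t}(1-w_u)\ge t-1$, so $\tilde S_t\le(1-w_t)S_t$. Since $S_s=1$ for $s\le n$, we also have $\sum_t\tilde S_t=\sum_tS_t-n$.

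The nonnegative differences $(1-w_t)S_t-\tilde S_t$ therefore sum to $F$. Also $\sum_tS_t\beta_t=\xi G$. It follows that

$$\mathbb E_H[\underline r\cdot Y]=\sum_tw_t\,\underline r\cdot\bar x_t+(1-\zeta)\sum_t\tilde S_t\,\underline r\cdot\tilde x_t\ge\sum_tS_t\,\underline r\cdot\bar x_t-F-\xi G-\zeta T.$$

By (16) and (19), the regret is $O(F+\ell\sqrt{KG})$.

The definition of the weights gives $F\le\theta D+1$ and $G\le\frac2\chi(T+D/\theta)$. With the chosen $\theta$, the regret is

$$O\big(\ell\sqrt{KT}+\ell K^{1/3}D^{2/3}\big).$$

Lemma 4 gives $D^2\le8\ell^2\operatorname{Var}H$, which completes the proof. ∎
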